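# Exact Error Bounds for Self-selecting Ensembles in 3D Rotation Estimation

Claude

*Autonomous unpublished manuscript*

A network that outputs the rotation of a symmetric object cannot be both continuous and always correct. Xiang [2021] showed that four output heads and a selector remove this obstruction, and found the unavoidable error of one continuous head when the symmetry group has even order. We determine the optimal worst-case error for every non-trivial finite symmetry group, every ensemble size, and each of the quaternion, Euler angle, rotation vector, embedding, SVD and QCQP representations. Four heads are necessary for arbitrarily small error, with one exception: three SVD or QCQP heads solve two-fold symmetry exactly. A single SVD or QCQP head is always strictly better than a single continuous head. For the three polyhedral groups its optimal errors are approximately 61.86°, 45.99° and 36.43°, and we give them in closed form. For quaternion and embedding heads we also find, at every tolerance, the exact power of the Lipschitz constant that governs the probability of failure.

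CCS Concepts: • **Mathematics of computing** → **Algebraic topology**; • **Computing methodologies** → *Neural networks*.

Additional Key Words and Phrases: rotation estimation, symmetry, equivariant map, minimax error

## 1 INTRODUCTION

If an object has a finite group $G$ of rotation symmetries, its distinguishable poses form the space $\mathrm{SO}(3)/G$. A pose estimator has to choose one rotation for each point of this space, and for non-trivial $G$ no continuous choice exists. A *self-selecting ensemble* gets around this by computing several candidates, which we call *heads*, and letting a classifier pick one.

Xiang [2021] proved that four heads always suffice. The same paper showed that a single head with a continuous decoder attains the largest possible error when $|G|$ is even, and conjectured this for the odd cyclic groups. It gave no optimal bounds for two or three heads in the presence of symmetry. It also reported that single SVD and QCQP heads have errors near 90° where its theorem would suggest 180°, and left the bounds for these representations open.

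We settle these questions. In particular, we

- Determine the optimal worst-case error for all non-trivial finite symmetries, all ensemble sizes and all of the above representations (Theorem 2);
- Prove the conjecture for odd cyclic groups;
- Show that the size four can be lowered to three for SVD and QCQP heads under two-fold symmetry, and in no other symmetric case;
- Show that the optimal failure probability of $L$-Lipschitz quaternion or embedding heads has order $L^{-1}$, $L^{-2}$ or $L^{-3}$, and locate the transitions exactly (Theorem 3).

## 2 RELATED WORKS

### 2.1 Rotation Representations and Symmetric Objects

The 5D and 6D embeddings are due to Zhou et al. [2019]. The SVD layer was analysed by Levinson et al. [2020], and the QCQP layer was introduced by Peretroukhin et al. [2020]. The closest results to ours are those of Xiang [2021] and its precursor [Xiang and Li 2020]. They contain two parts of Theorem 2: the error of one continuous head for even $|G|$, and the sufficiency of four quaternion or embedding heads.

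Pitteri et al. [2019] combined regressors with a classifier, using two regressors for one symmetry axis. Our bounds show that two heads of the types studied here cannot be exact on all poses. Scarvelis et al. [2024] observed that least-squares regression on a two-fold symmetric shape leaves a whole circle of solutions. The first head in Section 3 uses this degeneracy. One can also tailor the representation to $G$ [Arnold et al. 2018; Kriegler et al. 2026]. We study decoders that do not depend on $G$.

### 2.2 Topology of Group Actions

The number of local sections needed for a covering space is its genus [Schwarz 1966]. For double covers of 3-manifolds, including $\mathrm{SO}(3)\to\mathrm{SO}(3)/C_2$, see [Matmat and Blanchet 2020]. The genus gives no error values. It does not even determine the ensemble size, since a local section need not extend to a continuous head.

Our lower bounds use the classical congruence for degrees of equivariant maps [Krasnosel'skii 1955; Dold 1983], and Lemma 5 is a genus computation by standard methods. Covering a complex by the colours of a barycentric subdivision is also standard. The Voronoi cells in Appendix A are well known in crystallography [Morawiec 2004].

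## 3 MOTIVATING EXAMPLE: TWO-FOLD SYMMETRY

Write a rotation matrix by columns as $R=(R_1,R_2,R_3)$. An object with $C_2$ symmetry looks the same in the poses $(R_1,R_2,R_3)$ and $(-R_1,-R_2,R_3)$. An SVD head outputs a matrix $A$ and answers with a rotation $P$ that maximizes $\mathrm{tr}(A^TP)$.

**Proposition 1.** *Under $C_n$ symmetry, the SVD head $A(R)=(0,0,R_3)$ has error at most $\pi/n$, however ties are broken. Under $C_2$ symmetry, at every input one of the three SVD heads*
$$A_j(R)=R\,\mathrm{diag}(R_{j1},R_{j1},1),\qquad j=1,2,3,$$
*has a unique answer, and that answer is correct.*

*Proof.* The answers of the first head are the rotations with $P_3=R_3$. Each differs from $R$ by a turn about the symmetry axis, so it is within $\pi/n$ of a correct answer.

Each $A_j$ takes the same value on the two equivalent poses. Choose $j$ with $R_{j1}^2\ge 1/3$, and let $R'$ be the equivalent pose with $R'_{j1}>0$. Then $A_j$ is $R'$ times a positive definite matrix, so its unique answer is $R'$. □

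These heads have ties at some inputs, where the SVD decoder is discontinuous. We will see that if the decoded heads must be continuous everywhere, then under $C_2$ symmetry one head has error 180°, and three heads still have error at least 90°.

## 4 THEORETICAL RESULTS

We study a head through its *residual*, the rotation that separates its answer from the true pose. The residual is equivariant, and an accurate head keeps it near the symmetry group. The optimal errors are the radii at which neighbourhoods of the group first admit the required equivariant maps.

### 4.1 Heads, Ensembles and Their Errors

Let $S$ be the sphere of unit quaternions, with distance $d(p,q)=2\arccos(p\cdot q)$, so that $S\to\mathrm{SO}(3)$ is a local isometry. Let $\Gamma\subset S$ be the preimage of $G$, and put
$$M=\mathrm{SO}(3)/G=S/\Gamma,\qquad \delta(q)=d(q,\Gamma),\qquad N_\varepsilon=\{q\in S:\delta(q)\le\varepsilon\}.$$
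The function $\delta$ descends to $\mathrm{SO}(3)$. The error of an answer $P$ on the input $RG$ is $\delta(P^{-1}R)$. Groups act by right multiplication unless we say otherwise.

There are four types of *regular* heads.

- An *embedding head* is a continuous map $M\to\mathrm{SO}(3)$. As in [Xiang 2021], this includes 5D and 6D outputs that stay in the domain of their decoder.
- A *quaternion head* is a continuous map $M\to S$.
- An *Euler angle head* or a *rotation vector head* is a continuous map $M\to\mathbb R^3$, followed by the usual conversion to $S$. All Euler heads of an ensemble use the same fixed axis sequence.

An *eigenvector head* is a continuous map from $M$ to the quadratic forms on $\mathbb R^4$. Its answers are the unit maximizers of the form. Up to sign, this is a QCQP head. It is also an SVD head: as a function of the quaternion of $P$, the expression $\mathrm{tr}(A^TP)$ identifies matrices $A$ linearly with traceless quadratic forms [Horn 1987].

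When there is a tie, we charge the worst answer. This measures the guarantee that survives small perturbations of the network. Indeed, an arbitrarily small perturbation makes any chosen tied answer the unique one. Conversely, maximizers vary upper semicontinuously, so a small perturbation raises the worst-case error only slightly.

The error of an ensemble at an input is the least error of its heads. No selector does better. If this error is everywhere below $\varepsilon$, then the open sets on which the individual heads have error below $\varepsilon$ cover $M$. A partition of unity then gives continuous scores that always select such a head. Let $E_k(G)$ be the infimum of the worst-case error over all ensembles of $k$ heads of a given type.

**Table 1.** The critical angles. Decimals are rounded. Exact values are in (1) and Appendix A.

| $G$ | $a$ | $b$ | $s$ | $c$ | $r$ |
|---|---|---|---|---|---|
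| $C_n$ | $\pi/n$ | $\pi/n$ | $\pi/n$ | $\pi$ | $\pi$ |
| $D_n$, $n\ge2$ | $\pi/n$ | $\pi/2$ | $\pi/2$ | $2\arctan\sec\frac{\pi}{2n}$ | $\arccos(-\sin^2\frac{\pi}{2n})$ |
| $T$ | 60° | 60° | 61.86° | 70.53° | 90° |
| $O$ | 45° | 45° | 45.99° | 60.72° | 62.80° |
| $I$ | 36° | 36° | 36.43° | 41.81° | 44.48° |

For $T$, $O$ and $I$ put $m=3,4,5$ respectively. Then $s$ is defined by
$$\cos s=\frac{2+\sqrt3}{4}\Big(1+\frac{2}{\sqrt3}\cos\frac{\pi}{m}\Big)-1. \tag{1}$$

**Theorem 2.** *For every non-trivial finite subgroup $G$ of $\mathrm{SO}(3)$, the optimal worst-case errors are as follows.*

| Type of head | $E_1$ | $E_2$ | $E_3$ | $E_k$, $k\ge4$ |
|---|---|---|---|---|
| Each of the four regular types | $r$ | $b$ | $a$ | $0$ |
| SVD or QCQP, $G\ne C_2$ | $s$ | $b$ | $a$ | $0$ |
| SVD or QCQP, $G=C_2$ | $\pi/2$ | $\pi/2$ | $0$ | $0$ |

A worst-case error might occur only rarely. To measure how often it occurs, let $P_k(\varepsilon,L)$ be the infimum, over ensembles of $k$ heads that are $L$-Lipschitz, of the probability that a uniformly random input has error greater than $\varepsilon$.

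**Theorem 3.** *Consider quaternion heads with any finite $G$, or embedding heads with non-trivial finite $G$. Fix $k\le3$ and $0\le\varepsilon<E_k(G)$. As $L\to\infty$,*
$$P_k(\varepsilon,L)=\Theta(L^{-\kappa}),\qquad
\kappa=\begin{cases}
1&k=1,\ \varepsilon<b,\\
2&k=1,\ b\le\varepsilon<c,\\
3&k=1,\ c\le\varepsilon<r,\\
k&k=2,3.
\end{cases}$$
*The implied constants depend only on $G$ and $\varepsilon$. The optimal mean error is $\Theta(L^{-k})$.*

Sections 4.2 and 4.3 prove Theorem 2 except for two parts. The single eigenvector head is treated in Appendices B.1 and B.2, and the two-head construction for Euler angles and rotation vectors is in Appendix B.3. Section 4.4 proves Theorem 3.

### 4.2 The Obstruction Caused by Symmetry

We start with the classical degree congruence.

**Lemma 4.** *Let a finite group $H$ act smoothly and freely on a closed oriented 3-manifold $X$, preserving orientation, and let $H$ act on $\mathbb R^4$ by rotations. Any two equivariant maps $X\to\mathbb R^4\setminus0$ have degrees congruent modulo $|H|$.*

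*Proof.* The linear homotopy between the maps is a section of a vector bundle over $(X/H)\times[0,1]$. Perturb it to be smooth and transverse to zero. The difference of the degrees is the signed number of zeros in $X\times[0,1]$. These zeros form free orbits, and the sign is constant on each orbit. □

An *$H$-labelling* of an invariant subset $U$ of $S$ or $\mathrm{SO}(3)$ is a locally constant equivariant map $U\to H$. We use three simple facts.

1. An $H$-labelling gives an $H'$-labelling for every subgroup $H'$, by composing with an $H'$-equivariant map $H\to H'$.
2. A labelling of a closed set extends to an open neighbourhood, because its level sets are disjoint and compact.
3. Let $H$ be cyclic of order $l\ge2$, identified with the $l$-th roots of unity. Multiplying a labelling of an open set $U$ by the distance to the complement gives a continuous equivariant function that is non-zero exactly on $U$. Its values lie in the star $Y_l=\{z\in\mathbb C:z^l\in[0,\infty)\}$.

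Taking $l$-th powers shows that for $w_1,w_2\in Y_l$,
$$w_1+e^{i\pi/2l}w_2=0\quad\text{only if}\quad w_1=w_2=0. \tag{2}$$
Also, for any $\gamma\in S$ we can identify the quaternions with $\mathbb C^2$ so that right multiplication by $\gamma$ is a scalar.

**Lemma 5.** *If $H\subset\mathrm{SO}(3)$ is a finite subgroup with $|H|\ge3$, then three $H$-labelled open sets cannot cover $\mathrm{SO}(3)$.*

*Proof.* Passing to a subgroup, we may assume that $H$ is cyclic of order $l\ge3$, or that $H=D_2$.

In the cyclic case, a generator lifts to the scalar $e^{i\pi/l}$ on $S\subset\mathbb C^2$. The map $(z_1,z_2)\mapsto(z_1^2,z_2^2)$ has degree 4 on $S$. It descends to a map of degree 2 on $\mathrm{SO}(3)$, equivariant for the scalar $e^{2\pi i/l}$. A labelled cover gives star-valued functions $w_1,w_2,w_3$ with no common zero. By (2), the map $(w_1+e^{i\pi/2l}w_2,\,w_3)$ is nowhere zero, and it has the same equivariance. It omits a direction, so its degree is 0. Lemma 4 gives $l\mid2$, a contradiction.

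The group $D_2$ multiplies the first two columns of $R$ by characters $\chi_1,\chi_2$. Thus $(R_{21},R_{31},R_{32})$ is a section of the bundle $\chi_1\oplus\chi_1\oplus\chi_2$ over $\mathrm{SO}(3)/D_2$. Its only zero is the class of the identity, and this zero is transverse. The bundle therefore has non-zero Euler number modulo 2, so every section vanishes somewhere. But labellings $\ell_1,\ell_2,\ell_3$ of a cover give a nowhere zero section: multiply $\chi_1(\ell_1),\chi_1(\ell_2),\chi_2(\ell_3)$ by the distances to the respective complements. □

**Lemma 6.** *Let $\gamma\in\Gamma$ have order $l$, and let $\zeta\ne1$ be an $l$-th root of unity. If $z:S\to\mathbb C$ is continuous and $z(q\gamma)=\zeta z(q)$, then the zero set of $z$ has a connected component of diameter at least $2a$. In particular, it is non-empty.*

*Proof.* Suppose not. A component of a compact metric space is the intersection of its clopen neighbourhoods. So the zero set is covered by finitely many relatively clopen sets of diameter less than $2a$.

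Non-trivial elements of $\Gamma$ move every point by at least $2a$. Each of these sets is therefore disjoint from its translates, and its orbit has a $\langle\gamma\rangle$-labelling. Using at each point the first orbit that contains it, we label the whole zero set, and hence a neighbourhood of it.

Let $\gamma$ act on $\mathbb C^2$ by the primitive root $\xi$, and write $\zeta=\xi^j$ with $0<j<l$. We obtain $w:S\to Y_l$ with $w(q\gamma)=\xi w(q)$ such that $(z,w)$ never vanishes. This map omits a direction and has degree 0. The map $(z_1^j,z_2)$ has the same equivariance and degree $j$, contradicting Lemma 4. □

We can now prove the lower bounds.

**One regular head.** Every regular head decodes to an embedding head $f$. Since $S$ is simply connected, $q\mapsto f(q\Gamma)$ lifts to a map $\hat f:S\to S$. By continuity, $\hat f(q\gamma)=\chi(\gamma)\hat f(q)$ for a homomorphism $\chi:\Gamma\to\{\pm1\}$, which is trivial for quaternion heads. The residual
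$$F(q)=\hat f(q)^{-1}q\qquad\text{satisfies}\qquad F(q\gamma)=\chi(\gamma)F(q)\gamma, \tag{3}$$
and the error is $\delta\circ F$.

The kernel of $\chi$ has order at least $|G|\ge2$. Comparing $F$ with the identity in Lemma 4 gives $\deg F\equiv1\pmod{|\ker\chi|}$. Hence $F$ is onto, and the error attains $\max\delta=r$. This includes the odd cyclic groups.

**Pulling back labels.** Suppose that $\{\delta<\varepsilon\}\subset\mathrm{SO}(3)$ is labelled. For a head of any type, the residuals $P^{-1}R$ of its answers form a compact connected set that varies upper semicontinuously with $R$. So the set where the head has error below $\varepsilon$ is open and inherits a labelling.

**Two heads.** There is a non-trivial cyclic subgroup $\langle g\rangle\subset G$ that labels $\{\delta<b\}$. If $a=b$, this set consists of disjoint balls around the elements of $G$, and any $g\ne1$ works. For $D_n$, the balls centred in $C_n$ are disjoint from the others, and a half-turn $g\notin C_n$ exchanges the two families.

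If two heads had joint error below $b$ everywhere, they would give star-valued functions $w_1,w_2$ with no common zero. Their combination (2), lifted to $S$, contradicts Lemma 6. Hence $E_2\ge b$.

**Three heads.** The set $\{\delta<a\}$ is $G$-labelled. If $|G|\ge3$, Lemma 5 gives an input where all three errors are at least $a$.

For $G=C_2$ and regular heads, we have $\Gamma=\{\pm1,\pm\mathbf k\}$ and $\chi(-1)=\chi(\mathbf k)^2=1$. The three residuals $F_i$ are therefore odd. By the Borsuk–Ulam theorem, the three odd functions $F_i(q)\cdot(1+\mathbf k)$ have a common zero. A unit quaternion orthogonal to $1+\mathbf k$ has $\delta\ge\pi/2=a$.

### 4.3 Optimal Ensembles

We first define a residual on a low-dimensional skeleton, and then push most inputs onto that skeleton.

Fix the $\Gamma$-invariant triangulation of $S$ from Appendix A. Each tetrahedron has one vertex of each colour $0,1,2,3$. Let $\lambda_j$ be the barycentric coordinate of colour $j$. For a non-empty set $J$ of colours, put $\lambda_J=\sum_{j\in J}\lambda_j$ and $K_J=\{\lambda_J=1\}$.

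**Lemma 7.** *Let $h:K_J\to S$ be equivariant and Lipschitz. For $0<t\le\frac12$ there is a quaternion head with Lipschitz constant $O(1/t)$ whose error is at most $\max(\delta\circ h)$ wherever $\lambda_J\ge t$.*

*Proof.* Extend $h$ to an equivariant Lipschitz map $S\to S$, one orbit of simplices at a time. This is possible because $\Gamma$ permutes the simplices freely. The image of the boundary of a simplex is compact and has measure zero, so it misses a ball and can be coned off in stereographic coordinates.

Let $\psi_t$ multiply the barycentric coordinates with colours outside $J$ by $\max(0,t-\lambda_J)$, and then renormalize. The sum before renormalization is at least $t/2$. Thus $\psi_t$ is equivariant and $O(1/t)$-Lipschitz, and it maps $\{\lambda_J\ge t\}$ into $K_J$. The map $f(q)=q\,h(\psi_t(q))^{-1}$ is $\Gamma$-invariant and has residual $h\circ\psi_t$. □

We use three choices of $h$.

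- **(i)** If $|J|=1$, send the vertices equivariantly into $\Gamma$. The error is $0$.
- **(ii)** If $|J|=2$, then $K_J$ is a graph. Send its vertices into $\Gamma$ and its edges to polygonal paths in the connected set $N_b$, equivariantly. The error is at most $b$.
- **(iii)** If $J=\{0,1,2\}$ and $G$ is not cyclic, use the inclusion. The error is at most $c$.

Two heads of kind (ii), with $J=\{0,1\}$, $J=\{2,3\}$ and $t=\frac12$, cover all inputs. Hence $E_2\le b$ for quaternion heads. A quaternion head $f$ also defines an embedding head and the eigenvector head $p\mapsto(p\cdot f)^2$, so the bound holds for those types too. Appendix B.3 proves it for the other two types. This also gives $E_3\le a$ whenever $a=b$.

The next constructions work for every type. A closed $j$-manifold is covered by $j+1$ closed sets, each a finite disjoint union of closed pieces of diameter below any given $\eta$. Namely, take the sets $\{\lambda_i\ge1/(j+1)\}$ in a fine barycentric subdivision. We can prescribe a constant answer on each piece, write it as Euler angles or a rotation vector, and extend by the Tietze theorem. Applying this to $M$ gives $E_4=0$.

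For $D_n$, apply it instead to the axis $\pm R_3\in\mathbb{RP}^2$. On each piece, answer with a rotation $P$ such that $\pm P_3$ lies in that piece. Then $P^{-1}R$ is within $\eta$ of a rotation preserving the $z$-axis as a line. Every such rotation is within $\pi/n$ of $D_n$. Hence $E_3(D_n)\le\pi/n=a$.

Finally, Proposition 1 gives $E_3(C_2)=0$ for eigenvector heads.

### 4.4 The Frequency of Large Errors

The exponent $\kappa$ records whether the bad inputs must contain a separating set, a long connected set, or only a point.

*Proof of Theorem 3.* For the upper bounds, take $t$ to be a suitable constant times $1/L$. The $k$ heads of kind (i) for the colours $0,\dots,k-1$ are exact outside $\{\lambda_0,\dots,\lambda_{k-1}<t\}$, which has measure $O(t^k)$. One head of kind (ii) has error at most $b$ outside a set of measure $O(t^2)$. One head of kind (iii) has error at most $c$ outside a set of measure $O(t^3)$.

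For the lower bounds, work on $S$ with the uniform probability measure $\mu$. The ensemble error is $(L+1)$-Lipschitz. For $\varepsilon'>\varepsilon$, let $B$ be the set where the error is at least $\varepsilon'$. The error exceeds $\varepsilon$ on the open neighbourhood $B_\eta$ of radius $\eta=(\varepsilon'-\varepsilon)/(L+1)$. It suffices to show that $\mu(B_\eta)\ge\text{const}\cdot\eta^\kappa$.

The labelling of $\{\delta<b\}$ gives an even, equivariant function $w:S\to Y_l$ that vanishes exactly where $\delta\ge b$. For trivial $G$ and quaternion heads, use instead the odd function $w=\mathrm{Re}$ and the group $\{\pm1\}$. In both cases, (3) shows that $w\circ F$ is equivariant for every residual $F$.

*Case $\kappa=1$.* Take $\varepsilon'=b$. The set $U$ where $w\circ F$ is a positive real number is open, and its boundary lies in $B$. By equivariance, $\mu(U)=(1-\mu(B))/l$. If $\mu(B)\ge\frac12$ we are done. Otherwise $\frac1{2l}\le\mu(U)\le\frac12$. The spherical isoperimetric inequality says that caps have the smallest neighbourhoods among sets of a given measure. Hence $\mu(B_\eta)\ge\mu(U_\eta\setminus U)\ge\text{const}\cdot\eta$.

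*Case $\kappa=2$.* We find a function as in Lemma 6 whose zeros lie in $B$. For $k=2$, take $\varepsilon'=b$ and $z=w\circ F_1+e^{i\pi/2l}\,w\circ F_2$.

For $k=1$, take $\varepsilon'=c$ and choose $\gamma\ne1$ in $\ker\chi$. We need a continuous function $y:S\to\mathbb C$ that vanishes only where $\delta\ge c$ and satisfies $y(q\gamma)=\zeta y(q)$ for some $\zeta\ne1$.

- For cyclic $G$, take the projection onto $\mathrm{span}(1,\mathbf k)\cong\mathbb C$.
- Otherwise, map the graph $K_{\{0,1\}}$ equivariantly to the unit circle, with $\gamma$ acting by a primitive root of its order. Precompose with the retraction that discards $\lambda_2,\lambda_3$, and multiply by $\lambda_0+\lambda_1$. The zero set is $K_{\{2,3\}}$, where $\delta\ge c$.

Now put $z=y\circ F$. For both values of $k$, the set $B$ contains a connected set of diameter at least $2a$. So $B_\eta$ contains at least $\text{const}/\eta$ disjoint balls of radius $\eta$, which gives the bound.

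*Case $\kappa=3$.* Take $\varepsilon'=r$ if $k=1$, and $\varepsilon'=a$ if $k=3$. Section 4.2 shows that $B$ is non-empty. For trivial $G$, apply the Borsuk–Ulam theorem to the functions $\mathrm{Re}\,F_i$, as in [Xiang 2021, Theorem 7]. So $B_\eta$ contains a ball of radius $\eta$.

The optimal mean error lies between $\frac a2P_k(\frac a2,L)$ and $\pi P_k(0,L)$, and both have order $L^{-k}$. □

## 5 COMPARISON WITH REPORTED EXPERIMENTS

We ran no new experiments. Table 2 compares Theorem 2 with sampled maximum errors from [Xiang 2021, Tables 2 and 3].

**Table 2.** Reported errors and exact optima.

| Symmetry | Heads | Reported maximum | Optimum |
|---|---|---|---|
| $C_2$ | SVD ×1 | 89.99° | 90° |
| $C_2$ | QCQP ×1 | 89.99° | 90° |
| $C_2$ | Quaternion ×2 | 111.63° | 90° |
| $C_2$ | Quaternion ×3 | 80.48° | 90° |
| $C_2$ | 6D ×2 | 179.15° | 90° |
| $D_2$ | 6D ×1 | 118.85° | 120° |

The single SVD and QCQP heads match the optimum. The error of 179° for two 6D heads is not forced by topology. The value 80.48° must underestimate the true maximum of that network. This is consistent with Theorem 3, which allows three heads to confine their large errors to a set of measure of order $L^{-3}$.

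## 6 DISCUSSIONS

Two heads already achieve much of the possible gain. Under $C_n$ symmetry, a second regular head lowers the error from $\pi$ to $\pi/n$. A third regular head improves the worst case only for $D_n$ with $n\ge3$, although it always improves the rate for the mean error in Theorem 3.

The singularities of a decoder can be useful. They make $s$ smaller than $r$ for every non-trivial symmetry, and they save one head for $C_2$.

The values in Theorem 2 are infima over continuous heads, and we make no claim that training finds them. Theorem 3 determines the exponents but not the leading constants.

## 7 CONCLUSION

We determined the best worst-case accuracy of self-selecting ensembles of every size, under every non-trivial finite rotation symmetry, for the standard output representations. This proves the conjecture of Xiang [2021] on odd cyclic groups and answers that paper's question about SVD and QCQP heads. For quaternion and embedding heads, we also determined how quickly the probability of a large error can decay with the Lipschitz constant.

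## A MATHEMATICS REVIEW

### A.1 Voronoi Cells

Use the coordinates $q=(1+v)/|1+v|$ with $v\in\mathbb R^3$, in which $d(1,q)=2\arctan|v|$. Each rotation in $G$ with unit axis $u$ and angle $\theta\in(0,\pi]$ bounds the Voronoi cell of $1\in\Gamma$ by the inequality $v\cdot u\le\tan(\theta/4)$. This gives the following cells.

| $G$ | Cell | $\tan(c/2)$ | $\cos r$ |
|---|---|---|---|
| $C_n$ | slab $\lvert v_3\rvert\le\tan\frac\pi{2n}$ | $\infty$ | $-1$ |
| $D_n$ | prism of half-height $\tan\frac\pi{2n}$ over a regular $2n$-gon of inradius 1 | $\sec\frac\pi{2n}$ | $-\sin^2\frac\pi{2n}$ |
| $T$ | octahedron $\sum\lvert v_i\rvert\le1$ | $1/\sqrt2$ | $0$ |
| $O$ | truncated cube $\sum\lvert v_i\rvert\le1$, $\lvert v_i\rvert\le\sqrt2-1$ | $2-\sqrt2$ | $\frac{2\sqrt2-1}4$ |
| $I$ | regular dodecahedron of inradius $\tan\frac\pi{10}$ | $\frac{3-\sqrt5}2$ | $\frac{3\sqrt5-1}8$ |

The nearest faces are at distance $a$ from the centre, and $r=\max\delta$. For non-cyclic $G$, every edge lies in three cells and is at distance $c$ from their centres, attained at its midpoint. For $O$, each edge lies in two octagons and one triangle, and the triangular faces are at distance 60°.

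The elements of $\Gamma$ within distance $2b$ of $1$ generate $\Gamma$. Hence $N_b$ is connected.

### A.2 An Invariant Triangulation

For non-cyclic $G$, subdivide the Voronoi tiling barycentrically. Give the cell centres, face centres, edge midpoints and vertices the colours $0,1,2,3$. Then $K_{\{2,3\}}$ is the union of the edges of the tiling, so $\delta\ge c$ on it. By convexity of balls, $K_{\{0,1,2\}}\subset N_c$.

For $C_n$, use the triangulation of $D_{2n}$. In every case $\Gamma$ preserves colours and fixes no point, so it permutes the simplices freely.

## B ADDITIONAL THEORETICAL RESULTS

### B.1 One Eigenvector Head: Construction

We prove $E_1\le s$. Proposition 1 covers the cyclic groups, so let $G$ be non-cyclic and fix $\varepsilon>s$.

The group $G$ acts on quadratic forms by $(B\cdot\gamma)(p)=B(p\gamma^{-1})$. A head $Q$ has the residual form $B_q(p)=Q_{q\Gamma}(q\bar p)$, whose maximizers are the residuals of the answers. Let $Z$ be the open set of forms all of whose unit maximizers satisfy $\delta<\varepsilon$. Heads with error below $\varepsilon$ then correspond exactly to equivariant maps $\mathrm{SO}(3)\to Z$.

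Map $N_s$ equivariantly into $Z$ by sending $q$ to the form $[q]:p\mapsto(p\cdot q)^2$. Let $C\subset N_s$ be a great circle. The non-zero positive semidefinite forms supported on its plane make up a *convex subset of $Z$*. This subset contains $[q]$ for every $q\in C$. It also contains the squared length $[C]$ of the projection onto the plane.

Call a path in $N_s$ from $1$ to $\gamma\in\Gamma$ *circular* if it is homotopic in $N_s$ to the concatenation of

1. a path $\tau$ from $1$ to a point $q$ of a great circle $C\subset N_s$ with $C\gamma=C$;
2. an arc of $C$ from $q$ to $q\gamma$;
3. the reverse of $\tau\gamma$.

Recall that $G$ has the presentation $\langle x,y\mid x^l,y^{l'},(xy)^2\rangle$, where $(l,l')=(n,2)$ for $D_n$ and $(m,3)$ for the polyhedral groups. Every element is conjugate to a power of $x$, $y$ or $xy$.

**Lemma 8.** *Let $x,y\in\Gamma$ map to such generators, and let $\alpha,\beta$ be circular paths from $1$ to $x,y$. Suppose that $\beta$ followed by $\alpha y$ is homotopic in $Z$ to a circular path from $1$ to $xy$. Then an equivariant map $\mathrm{SO}(3)\to Z$ exists.*

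*Proof.* Let $\widetilde Z$ be the universal cover of the component of $[1]$, with a base point over $[1]$. A path from $1$ to $\gamma$ determines a lift to $\widetilde Z$ of the action of $\gamma$.

If the path is circular, this lift has a fixed point. Indeed, by convexity the arc can be replaced by the two segments $[q]\to[C]\to[q\gamma]$, and $\gamma$ fixes $[C]$. The endpoint of the lifted path $[1]\to[q]\to[C]$ is then fixed.

So the lifts of $x$ and $y$, and their product, all have fixed points. Their respective $l$-th, $l'$-th and second powers are deck transformations with fixed points, and hence are trivial. Thus $G$ acts on $\widetilde Z$, and every element has a fixed point.

Triangulate $S^2$ invariantly so that only vertices have non-trivial stabilizers. These stabilizers are cyclic, so the vertices map equivariantly to $\widetilde Z$. The map extends over edges and triangles because $\widetilde Z$ is simply connected. Precompose it with $R\mapsto R^{-1}e_3$ and project to $Z$. □

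To check the hypothesis we use the following observation. Suppose that consecutive arcs of a curve lie in the balls of radius $s$ about the consecutive vertices of a polygon in $\Gamma$, whose sides have length at most $2s$. Join the ends of the curve to the end vertices inside their balls. The result is homotopic to the polygon in $N_s$, because these balls and their intersections are convex.

**Dihedral groups.** Take $x=e^{\pi\mathbf k/n}$ and $y=\mathbf i$, and write $y'=xy$. The geodesic segments from $1$ to $x$, $y$ and $y'$ are circular. It remains to contract the triangle $1,y,y'$ in $Z$.

Consider the half great circle from $(1+y)/\sqrt2$ through $(1-y')/\sqrt2$ to $-(1+y)/\sqrt2$. Its first arc lies in the ball of radius $s=\pi/2$ about $1$. Its second arc consists of the normalizations of
$$(1-2t)-(1-t)y'-ty,\qquad 0\le t\le1.$$
For $t\le\frac12$, the component along $-y'$ is at least $1-t$, and the orthogonal component has length at most $(1-2t)+t=1-t$. So this part lies in the ball about $-y'$. In the same way, the part with $t\ge\frac12$ lies in the ball about $-y$.

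The great circle therefore lies in $N_s$, and its half gives a contractible loop in $Z$. By the observation, the polygon $y\to1\to-y'\to-y$ is a contractible loop in $Z$. The half circle $y'\to1\to-y'$ is also a contractible loop. Since $[q]=[-q]$, it follows that $y\to1\to y'\to y$ is contractible.

**Polyhedral groups.** Let $u$ and $v$ be unit vectors on adjacent 2-fold and 3-fold axes. Their angle $\theta$ satisfies $\frac{\sqrt3}2\cos\theta=\cos\frac\pi m$, so (1) reads
$$\cos\frac s2=\cos\frac\theta2\,\cos\frac\pi{12}.$$
Put $y=e^{\pi v/3}$, $\sigma=uy^{-1}$ and $x=y\sigma y^{-1}$. Then $\mathrm{Re}\,\sigma=\cos\frac\pi m$ and $xy=y\sigma=yuy^{-1}$. So $x,y,xy$ have orders $m,3,2$ in $G$. No proper quotient of $G$ has elements of all these orders, so $x$ and $y$ give the required presentation. The segment $\alpha$ from $1$ to $x$ is circular, because the great circle through the powers of $x$ lies in $N_a$.

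Let $q_0$ be the smallest rotation taking $v$ to $u$, and let
$$C=\{q\in S:qvq^{-1}=u\}=\{q_0e^{tv}:t\in\mathbb R\}.$$
Since $\mathrm{Re}(q_0e^{tv})=\cos\frac\theta2\cos t$, the arc $A_0$ given by $|t|\le\pi/12$ lies in the ball of radius $s$ about $1$.

On $C$ we have $uq=qv$, so $q\mapsto uqy^{-1}$ advances $t$ by $\pi/2-\pi/3=\pi/6$. The consecutive arcs $A_j=u^jA_0y^{-j}$ therefore cover $C$ and lie in the balls about $u^jy^{-j}$. For $j=0,1,2$ these centres are $1,\sigma,y$. Right multiplication by $y$ advances $C$ by two arcs. Hence the polygon $\beta:1\to\sigma\to y$ is circular.

The circle $C^{-1}\sigma$ has the consecutive arcs $A_{-j}^{-1}\sigma$, which lie in the balls about $y^{-j}u^j\sigma$. For $j=-1,0,1,2$ these centres are $1,\sigma,y,y\sigma$. Right multiplication by $y\sigma=\sigma^{-1}u\sigma$ advances this circle by three arcs. So the polygon $1\to\sigma\to y\to y\sigma$ is circular. It equals $\beta$ followed by $\alpha y$, and Lemma 8 applies.

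Since $\varepsilon>s$ was arbitrary, $E_1\le s$ in all cases. □

### B.2 One Eigenvector Head: Lower Bound

For cyclic and dihedral groups, $E_1\ge E_2=b=s$. Let $G$ be polyhedral, and suppose that some head has error below $s$ everywhere. We will label its tied inputs by the route that the circle of residuals takes through the Voronoi tiling. Two more labelled sets will cover the other inputs, contradicting Lemma 5.

**Step 1: Routes.** Put $N=\{q\in S:\delta(q)<s\}$. Call a unit vector $\nu$ on an $m$-fold axis a *pole*. Put $\sigma_\nu=e^{\pi\nu/m}$, and let $\tau_\nu$ be the rotation by $\pi/m$ about $\nu$. The cell of $\gamma$ has a face $\nu$ that it shares with the cell of $\gamma\sigma_\nu$. The centre of this face is $\gamma e^{\pi\nu/2m}$.

We have $s<c$, and for $O$ also $s<60^\circ$. So $N_s$ meets the cell boundaries only in disjoint closed discs in the interiors of these faces.

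A great circle in $N$ is transverse to every face it meets. Otherwise it would lie in the great 2-sphere of that face and leave the face through an edge. Consequently $N$ contains no great 2-sphere, since such a sphere would meet a face and contain a non-transverse great circle through the meeting point.

The *route* of a great circle in $N$ is the set of faces it meets. By transversality it is locally constant. In each cell that it visits, the circle uses two distinct faces $\{\nu,\nu'\}$, which we call a *passage*. The group $G$ acts on the finite set of routes.

**Step 2: A condition on invariant routes.** Define $\varphi\in(0,\pi)$ by $\cos\frac s2=\cos\frac\pi{2m}\cos\frac\varphi2$. From (1),
$$\cos\varphi=\frac{3+4\cos(\pi/m)}{2\sqrt3\,(1+\cos(\pi/m))},\qquad 
\cos2\varphi=\frac{23}{27},\ \frac{2\sqrt2}3,\ \frac{8+3\sqrt5}{15}\quad\text{for }T,O,I.$$
We claim that if a route is fixed by some $h\ne1$ in $G$, with unit axis $v_0$, then each of its passages satisfies
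$$\tau_\nu v_0\cdot\tau_{\nu'}v_0>\cos2\varphi. \tag{4}$$

A great circle $C$ with this route consists of the rotations taking some unit vector $v$ to some unit vector $u$. Suppose that it meets the face $\nu$ of the cell $\gamma$. By the spherical Pythagorean theorem, it does so at distance less than $\varphi$ from the centre of the face. Hence $v$ lies in the open cap of angular radius $\varphi$ about $\tau_\nu^{-1}\gamma^{-1}u$, where $\gamma$ acts as a rotation.

The circles $Ch^j$ have the same route, and they consist of the rotations taking $h^{-j}v$ to $u$. So all the vectors $h^{-j}v$ lie in this convex cap. Their normalized sum lies in it too. That sum is fixed by $h$, so we may take it to be $v_0$, whose sign does not affect (4). Thus $\tau_\nu v_0$ makes an angle less than $\varphi$ with $\gamma^{-1}u$. The same holds for $\nu'$, which proves (4).

**Step 3: Three-fold axes.** All 3-fold axes are equivalent, so take $v_0=(1,1,1)/\sqrt3$. Let $g=(1+\sqrt5)/2$. Rodrigues' rotation formula gives the vectors $\tau_\nu v_0$.

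- For $T$, the poles are $(\pm1,\pm1,\pm1)/\sqrt3$. The poles $\pm v_0$ give $v_0$. The other six give the permutations of $(5,1,-1)/\sqrt{27}$. The largest inner product between distinct vectors is $23/27$.
- For $O$, the six poles $\pm e_i$ give the permutations of $(\sqrt2,1,0)/\sqrt3$. The largest inner product between distinct vectors is $2\sqrt2/3$.
- For $I$, the twelve poles are the normalized cyclic permutations of $(0,\pm1,\pm g)$. They give $1/\sqrt{15}$ times the cyclic permutations of
$$(2g,\,g,\,3-g),\quad(3,\,\sqrt5,\,1),\quad(3g-2,\,g+1,\,0),\quad(g+2,\,g-1,\,2g-2).$$
The largest inner product between distinct vectors is $(8+3\sqrt5)/15$, attained by the first two.

Each maximum equals $\cos2\varphi$, while (4) is strict. So for $O$ and $I$, no route is fixed by an element of order 3. For $T$, a route fixed by such an element has only passages between opposite faces.

**Step 4: Two-fold axes of $T$.** Take $v_0=e_3$. For $\nu=(\nu_1,\nu_2,\nu_3)/\sqrt3$ with $\nu_i=\pm1$,
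$$\tau_\nu e_3=\tfrac16\,(3\nu_2+\nu_1\nu_3,\ \nu_2\nu_3-3\nu_1,\ 4).$$
These are the eight vectors $(\pm2,\pm1,2)/3$ and $(\pm1,\pm2,2)/3$. The only inner product above $23/27$ between distinct ones is $8/9$. It occurs exactly when $\nu'$ is the mirror image of $\nu$ in the $xy$-plane.

Suppose that the route of $C$ is fixed by the half-turn about $e_3$. If $C$ leaves the cell $\gamma$ through the face $\nu$, it enters the next cell through $-\nu$. It must leave that cell through $\nu^*=(-\nu_1,-\nu_2,\nu_3)/\sqrt3$. The exit faces therefore alternate between $\nu$ and $\nu^*$.

So the route is invariant under *left* multiplication by $\gamma\sigma_\nu\sigma_{\nu^*}\gamma^{-1}$. This element has real part $\frac14-\frac34\,\nu\cdot\nu^*=\frac12$, so it has order 3 in $G$. Inversion is an isometry that preserves the tiling and $N$. Hence the route of $C^{-1}$ is fixed by *right* multiplication by an element of order 3, although its passages are not between opposite faces. This contradicts Step 3.

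**Step 5: Three labelled sets.** Let $H=D_2$ for $T$, and let $H$ be a subgroup of order 3 for $O$ and $I$. By Steps 3 and 4, $H$ acts freely on the routes. So there is an equivariant map from routes to $H$.

Let $\Sigma\subset\mathrm{SO}(3)$ be the closed set where the residual form has a multiple top eigenvalue. By Step 1 the multiplicity is exactly two. The maximizers thus form a great circle in $N$ that varies continuously on $\Sigma$. Its route labels $\Sigma$, and this labelling extends to an open neighbourhood.

Outside $\Sigma$, the residual is a continuous equivariant map to $N/\{\pm1\}$. This set is covered by two labelled open sets. The first is the union of the open Voronoi cells. The second is a neighbourhood of the discs from Step 1. The group $G$ permutes the images of these discs in $\mathrm{SO}(3)$ freely, because exchanging the two cells at a disc would require $\sigma_\nu^2=\pm1$.

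Pulling back these two sets gives, together with the neighbourhood of $\Sigma$, three $H$-labelled open sets that cover $\mathrm{SO}(3)$. This contradicts Lemma 5. Hence $E_1\ge s$. □

### B.3 Euler Angle and Rotation Vector Ensembles

It remains to prove $E_2\le b$ for these two types. Fix $\eta>0$, and let $U=\{\delta<b+\eta\}$, a connected open subset of $S$. Let $\rho:W\to S$ be the conversion map, restricted to a convex set $W\subset\mathbb R^3$ on which it is onto.

**Lemma 9.** *If $\rho^{-1}(qU)$ is connected for every $q\in S$, then $E_2\le b+2\eta$.*

*Proof.* Take a barycentric subdivision of $M$ with simplices of diameter below $\eta$. At each vertex, choose a point of $W$ that represents a correct answer.

Consider an edge with an endpoint $q\Gamma$. Both chosen points lie in $\rho^{-1}(qU)$. This set is open in $W$ and connected, so we can map the edge to a path in it.

Retract $\{\lambda_0+\lambda_1\ge\frac12\}$ and $\{\lambda_2+\lambda_3\ge\frac12\}$ onto the corresponding graphs, within each simplex. This defines two heads on two closed sets that cover $M$, each with error at most $b+2\eta$ on its set. Extend them by the Tietze theorem. □

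**Rotation vectors.** Take $W$ to be the closed ball of radius $2\pi$, with $\rho(v)=e^{v/2}$. This is a quotient map with connected fibres, so preimages of connected open sets are connected.

**Euler angles, non-cyclic $G$.** After an affine change of the angles and an orthogonal change of coordinates in $\mathbb R^4$, every axis sequence has the form
$$\rho(\alpha,\beta,t)=(e^{i\alpha}\cos t,\ e^{i\beta}\sin t),\qquad W=\mathbb R^2\times[0,\tfrac\pi2].$$
Away from the two gimbal lock circles $t=0$ and $t=\pi/2$, this is a covering with group $\mathbb Z^2$. Removing these circles leaves $qU$ connected, and the preimage of what remains is dense in $\rho^{-1}(qU)$. It therefore suffices to find loops in $qU$ on which $(\alpha,\beta)$ has winding numbers $(\pm1,0)$ and $(0,\pm1)$.

Join the centres of adjacent Voronoi cells by geodesics. The cycles of this graph are generated by the triangles dual to the Voronoi edges. For $O$, each triangle has one long side, and we replace each long side by the other two sides of a fixed triangle containing it. We obtain a graph $X\subset N_b$ whose cycles are generated by polygons with at most four sides. The vertices of each such polygon have pairwise non-negative inner products.

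Move $qX$ by a small generic rotation, keeping it in $qU$. A winding number of one of these polygons has absolute value at most 1, because each side changes the angle by less than $\pi$.

If $\alpha$ winds, some convex combination of the vertices has first complex coordinate zero. By genericity it uses at least three vertices. The same holds for $\beta$ and the second coordinate. If both wound, these two combinations would be orthogonal. But they share a vertex, so their inner product is positive. Each polygon therefore has winding numbers $(0,0)$, $(\pm1,0)$ or $(0,\pm1)$.

Finally, $X$ contains a whole great circle, and both angles wind once on a generic great circle. So both non-zero kinds of polygon occur, and Lemma 9 applies.

**Euler angles, $G=C_n$.** It suffices to make $P_3$ close to $R_3$, as in Proposition 1. Fix the first applied Euler rotation so that it takes $e_3$ into the plane perpendicular to the middle axis. Up to signs and constants, the other two angles are then the latitude and longitude of $P_3$.

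Assign the closed eastern hemisphere to one head and the closed western hemisphere to the other. On each, the longitude is bounded and is continuous except at the poles. Multiply it by a continuous cutoff that vanishes at the poles and equals 1 outside their $\eta$-neighbourhoods, and extend by the Tietze theorem. The error is at most $\pi/n+2\eta$.

Letting $\eta\to0$ gives $E_2\le b$ in every case, which completes the proof of Theorem 2. □
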